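\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\SW}{\operatorname{SW}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Deterministic Pathwise Rounding in Every Norm\\
at Polylogarithmic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In independent randomized rounding, each of $k$ agents draws one option from its
own distribution.  If the distributions change over time, coupled draws follow
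them with no expected movement overhead, provided that the input is oblivious
to the draws.  D'Ambrosio gave a deterministic substitute for the
coordinatewise guarantee used in Dynamic Mixture-of-Experts Serving, a model
without routing or shared links.  We give one for every norm.  Suppose that a
finite option set and a seminorm are known in advance, together with a bound $S$
on the expected error of independent rounding in every round.  A deterministic
online rule then gives every agent exactly one allowed option and satisfies
\[
 \boxed{\text{error}\leq O(\log^3k)\,S\ \text{ in every round},\qquad
 \text{switches}\leq O(\log^7k)\,M+O(k\log k).}
\]
Here $M$ is the total-variation movement of the input, with unit charge for a
change of allowed set.  The factors do not depend on the seminorm, the number of
options, or the horizon.

An overhead is unavoidable.  For interchangeable agents, large $k$, and error
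$HS$ with $\log^5k\leq H\leq k^{1/4}$, we show that the best deterministic
movement factor, in the worst case over seminorms, is $\Theta(\log k/\log H)$.
We apply the general theorem to dynamic unsplittable routing over shared links.
The results bound error and movement, not running time.
\end{abstract}

\section{Introduction}

Many online algorithms with switching costs have two layers.  The first
maintains a fractional solution that moves little.  The second rounds it,
usually at random.  Huang, Lou, and Xiao followed this plan for Dynamic
Mixture-of-Experts (MoE) Serving~\cite{HLX}.  D'Ambrosio then obtained a
deterministic constant competitive ratio, using positive-body
chasing~\cite{BBLS} and a rounding rule with hysteresis~\cite{DAmbrosio}.

That rule guarantees $1+z_i\leq3(1+y_i)$ for every expert $i$, where $z$ and $y$
are the fractional and integral replica counts.  This is enough for a service
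cost that treats each expert separately.  It does not control a shared link,
whose load is a sum over many coordinates, each of which may carry very little
fractional mass.  Routing and link congestion are explicitly outside the scope
of~\cite{DAmbrosio}.

For a static instance, the usual tool for such constraints is independent
rounding~\cite{RT}, and conditional expectations make it
deterministic~\cite{Raghavan}.  For a moving instance, recomputing the rounding
in every round can change all $k$ choices after a negligible change of input.
Keeping the old choices fails too.  The input can see them, and can move
fractional mass so that the remaining errors stop cancelling.

This paper shows that independent rounding can nevertheless be derandomized
along an entire path.  Whatever linear measurements are to be preserved, and
whatever norm combines their errors, the loss is polylogarithmic in the number
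of agents.

The proof keeps the assignment accurate on more linear tests than the norm
requires.  To every test $h$ we attach a bounded surrogate $Th$.  Suppose that an
assignment is accurate on the surrogates of a convex class of tests, and that
the input moves.  By duality, a comparable number of switches makes the
assignment accurate on the class itself.  Each repair uses up one layer of
surrogates, and a dyadic schedule needs $O(\log k)$ layers.  The main difficulty
is that losing a constant factor per layer would give polynomial error.  Our
surrogate loses only a factor $1+O(1/\log k)$, although the distributions drift
and every agent must keep exactly one option.

\paragraph{Contribution.}
Theorem~\ref{thm:main} is the general rounding theorem.
Theorem~\ref{thm:pool} determines the order of the optimal movement factor on
the replica simplex of~\cite{HLX,DAmbrosio}, over a range of error factors.  It
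shows that the constant movement factor of~\cite{DAmbrosio} cannot extend to all
norms with polylogarithmic error.  Corollary~\ref{cor:routing} treats routing
and shared links.

\section{Model and main results}

Fix $k\geq2$ agents and a finite option set $\Omega$.  A \emph{profile} is an
array $z\in\R^{[k]\times\Omega}$ whose rows $z_a$ are probability vectors.  An
\emph{assignment} $x\in\Omega^k$ is identified with the profile whose rows are
the point masses $\delta_{x_a}$.  We write $X\sim z$ when the $X_a$ are
independent with laws $z_a$.  Fix a seminorm on $\R^{[k]\times\Omega}$.  The
error of independent rounding is
\[
 \sigma(z)=\E_{X\sim z}\norm{X-z}.
\]

Round $t\geq1$ reveals a profile $z_t$ and allowed sets
$A_{t,a}\supseteq\operatorname{supp}z_{t,a}$.  A rounding rule must answer with
an assignment $x_t$ such that $x_{t,a}\in A_{t,a}$.  It is \emph{causal} if $x_t$
depends only on rounds $1,\ldots,t$.  Put
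\[
 d_a(s,t)=\begin{cases}
 \TV(z_{s,a},z_{t,a})=\frac12\norm{z_{s,a}-z_{t,a}}_1&\text{if }A_{s,a}=A_{t,a},\\
 1&\text{otherwise.}\end{cases}
\]
Each $d_a$ satisfies the triangle inequality.  The input movement and the number
of switches are
\[
 M=\sum_{t\geq2}\sum_ad_a(t-1,t),\qquad
 \SW=\sum_{t\geq2}\bigl|\{a:x_{t,a}\neq x_{t-1,a}\}\bigr|.
\]
The input is \emph{$S$-admissible} if $\sigma(z_t)\leq S$ for all $t$.

\begin{theorem}[Deterministic rounding in every norm]\label{thm:main}
There is an absolute constant $C$ with the following property.  For every
$k\geq2$, finite $\Omega$, seminorm, and $S>0$, there is a deterministic causal
rule such that every finite $S$-admissible input satisfies
\[
 \max_t\norm{x_t-z_t}\leq C(\log^3k)\,S,\qquad
 \SW\leq C(\log^7k)\,M+Ck\log k.
\]
\end{theorem}

For comparison, let each agent independently follow maximal couplings of its
successive laws.  On an input fixed in advance, this randomized rule has
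expected error at most $S$ in each round, and $\E\SW\leq M$.

\paragraph{Interchangeable replicas.}
In this special case all options are allowed, all agents have a common law
$p_t$, and the seminorm depends only on the sum of the rows.  The task is then
to round the fractional replica counts $kp_t$ to integral counts with sum
exactly $k$.  Let $\kappa_k(H)$ be the infimum of the factors $\kappa$ with the
following property.  For every such $\Omega$, seminorm, and $S>0$, some
deterministic causal rule has error at most $HS$ and $\SW\leq\kappa M+A$ on all
$S$-admissible inputs, where $A$ does not depend on the input.

\begin{theorem}[Optimal movement factor]\label{thm:pool}
For all sufficiently large $k$ and all $\log^5k\leq H\leq k^{1/4}$,
\[
 \boxed{\kappa_k(H)=\Theta(\log k/\log H).}
\]
\end{theorem}

In particular, any version of Theorem~\ref{thm:main} with polylogarithmic error
has movement factor $\Omega(\log k/\log\log k)$.

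\paragraph{Routing and shared links.}
Consider $n$ links with capacities $c_\ell>0$.  If agent $a$ takes option $i$, it
puts a known load $w_\ell(a,i)\in[0,1]$ on link $\ell$.  An agent may be a GPU
choosing an expert and a route, or a connection choosing a path.  An absent
agent has a single option of load zero.  Each round now reveals only the allowed
sets, each of size at most $d$.  Assume that every round has an allowed
assignment within the capacities.  Let $\OPT$ be the least number of switches in
a sequence of such assignments, and let $U$ count the changes of allowed sets.

\begin{corollary}[Deterministic unsplittable routing]\label{cor:routing}
In this setting, for every $\epsilon\in(0,1]$, a deterministic causal algorithm
keeps the load of every link $\ell$ at most
\[
 (1+\epsilon)c_\ell+O(\log^3k)\bigl(\sqrt{c_\ell\log(2n)}+\log(2n)\bigr)
\]
and makes $O(\log^7k)\bigl(U+\epsilon^{-1}\log(2d/\epsilon)(\OPT+k)\bigr)$
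switches.
\end{corollary}

The load bound is $(1+O(\epsilon))c_\ell$ once
$c_\ell\geq\epsilon^{-2}\log^6k\log(2n)$.

\paragraph{Interpretation and scope.}
The guarantees hold even when the input is chosen after seeing the previous
assignments.  The seminorm is fixed, and $S$ is a single bound for the whole
path.  Every switch has unit cost.  The rules optimize over large classes of
tests, and we do not claim an efficient implementation.

\section{Source theorems}

Throughout, $\xi_1,\ldots,\xi_k$ are independent uniform signs.  A \emph{test} is
an array $h\in\R^{[k]\times\Omega}$.  It is \emph{centered} for a profile $\pi$ if
$\ip{\pi_a}{h_a}=0$ for every $a$.  For a compact set $\F$ of tests, define
\[
 W_\pi(\F)=\E_{X\sim\pi}\max_{h\in\F}\ip{X-\pi}{h},\qquad
 R(\F,x)=\E\max_{h\in\F}\sum_a\xi_ah_a(x_a).
\]

\paragraph{Probabilistic inequalities.}
We use the following standard facts~\cite{LT,BLM}.  Symmetrization gives
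\begin{equation}\label{eq:sym}
 W_\pi(\F)\leq2\E_{X\sim\pi}R(\F,X),\qquad
 \E_{X\sim\pi}R(\F,X)\leq2W_\pi(\F),
\end{equation}
where the second inequality assumes that $\F=-\F$ is centered for $\pi$.  By
Bernstein's inequality, a sum of independent mean-zero variables in $[-2,2]$
with total variance at most $v$ is $O(\sqrt{vs}+s)$ in absolute value with
probability at least $1-2e^{-s}$.  By Talagrand's inequality, a convex function
of $\xi$ with Euclidean Lipschitz constant $r$ is $O(r)$-subgaussian about its
mean.  Finally, four-wise independent uniform signs $u$ satisfy
$\E|\ip uv|\geq\norm v_2/\sqrt3$ for every $v$~\cite{Berger}.

\paragraph{Positive-body chasing.}
Only Corollary~\ref{cor:routing} uses Theorem~1.1 of~\cite{BBLS}.  Suppose that
nonempty bodies $\{u\geq0:C^tu\geq\mathbf1,\ P^tu\leq\mathbf1\}$ arrive online,
where both matrices are nonnegative and each row of $C^t$ has at most $d$
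nonzero entries.  For $\epsilon\in(0,1]$, a deterministic algorithm maintains
$u_t\geq0$ with $C^tu_t\geq\mathbf1$ and $P^tu_t\leq(1+\epsilon)\mathbf1$.  Its
$\ell_1$ movement is $O(\epsilon^{-1}\log(2d/\epsilon))$ times that of the best
path from zero through the bodies.

\section{Elementary sampling estimates}

Let $\rad(v)$ be the expected seminorm of the array with rows $\xi_av_a$.  This
is again a seminorm.  By Jensen's inequality, neither $\rad$ nor $R$ increases
when the terms of some agents are dropped.  By \eqref{eq:sym},
$\E_{X\sim z}\rad(X-z)\leq2\sigma(z)$.

\begin{lemma}[Nearby profiles]\label{lem:sampling}
Let $z$ and $\pi$ be profiles.
\begin{enumerate}
\item[(a)] If every row of $\pi$ is the corresponding row of one of $q$ profiles
with $\sigma\leq S$, then $\sigma(\pi)\leq qS$.
\item[(b)] Let $V$ have independent rows, where $V_a=\delta_i-z_a$ with
probability $\beta_{a,i}\leq2z_{a,i}$ for each $i$, and $V_a=0$ otherwise.  Then
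$\E\rad(V)\leq4\sigma(z)$.
\item[(c)] If $\TV(z_a,\pi_a)\leq1/2$ for all $a$, then
$\rad(z-\pi)\leq4\sigma(z)+4\sigma(\pi)$.
\item[(d)] If $\sum_a\TV(z_a,\pi_a)\leq1/2$ and $\sigma(z),\sigma(\pi)\leq S$,
then $\norm{z-\pi}\leq10S$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), split the rows into $q$ groups.  Each group contributes at most $S$,
since adding independent mean-zero rows cannot decrease an expected seminorm.

For (b), obtain $V'$ by zeroing each row of $V$ independently with probability
$1/2$.  Jensen's inequality gives $\E\rad(V)\leq2\E\rad(V')$.  Because
$\beta_a/2\leq z_a$, the array $V'$ can be coupled with $X\sim z$ so that it
equals $X-z$ with some rows zeroed.  Hence $\E\rad(V')\leq2\sigma(z)$.

For (c), draw the $Y_a$ independently from the normalized measures
$\min\{z_a,\pi_a\}$.  These laws are at most $2z_a$ and at most $2\pi_a$.  Apply
(b) to both terms of $z-\pi=(Y-\pi)-(Y-z)$.

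For (d), couple $X\sim z$ and $X'\sim\pi$ so that $X=X'$ with probability at
least $1/2$.  Each of $\norm{X-z}$ and $\norm{X'-\pi}$ exceeds $5S$ with
probability at most $1/5$.  Some outcome therefore has $X=X'$ and both errors at
most $5S$.
\end{proof}

The next lemma is a form of the contraction principle.  Its proof is that
of~\cite{LT,Maurer}.

\begin{lemma}[Averaged contraction]\label{lem:contraction}
Let $Z_1,\ldots,Z_k$ be independent and finitely supported.  Suppose that bounded
functions $\Psi_a,f_a$ satisfy
$|\Psi_a(h)-\Psi_a(h')|\leq\E|f_a(h,Z_a)-f_a(h',Z_a)|$ for all $h,h'\in\F$.  Then
\[
 \E\sup_{h\in\F}\sum_a\xi_a\Psi_a(h)\leq\E\sup_{h\in\F}\sum_a\xi_af_a(h,Z_a).
\]
\end{lemma}

\begin{proof}
Replace one summand at a time.  Condition on the other summands and call their
sum $r(h)$.  Then
\begin{align*}
 2\E\sup_h\bigl(r(h)+\xi_a\Psi_a(h)\bigr)
 &=\sup_{h,h'}\bigl(r(h)+r(h')+\Psi_a(h)-\Psi_a(h')\bigr)\\
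 &\leq\E\sup_{h,h'}\bigl(r(h)+r(h')+|f_a(h,Z_a)-f_a(h',Z_a)|\bigr).
\end{align*}
Symmetry in $h,h'$ removes the absolute value, which leaves
$2\E\sup_h(r(h)+\xi_af_a(h,Z_a))$.
\end{proof}

\section{A bounded surrogate for a linear test}

Set
\[
 L=\lceil\log_2k\rceil+4,\qquad \eta=\frac1{320L},\qquad K=\frac L\eta.
\]
For $v\in[0,1]$, define
\[
 \Gamma(v)=\min\left\{\frac2K\ln\bigl(1+e^{K(v-2\eta)}\bigr),\
 \max\{v,4\eta\}\right\},\qquad \Delta(v)=v-\Gamma(v).
\]
The first expression in the minimum is at least $2(v-2\eta)$.  Its derivative
lies in $[0,2]$, and its logarithmic derivative is at most $K$.  Consequently:
\begin{itemize}
\item $\Gamma$ is nondecreasing, $0<\Gamma(v)\leq\max\{v,4\eta\}\leq1$, and
$\Gamma(\eta)\leq e^{-L}$;
\item $\ln\Gamma$ is $K$-Lipschitz;
\item $\Delta$ is $1$-Lipschitz, $|\Delta|\leq4\eta$, and $\Delta(v)=0$ for
$v\geq4\eta$.
\end{itemize}

Consider first one agent, with a reference law $\pi$ on $\Omega$ and a scale
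$\tau>0$.  For $h\in\R^\Omega$ and $X\sim\pi$, define
\begin{equation}\label{eq:T}
 m_h(s)=\E\min\left\{1,\frac{|s-h(X)|}\tau\right\},\qquad
 Th(i)=\E\int_{h(X)}^{h(i)}\bigl(1-\Gamma(m_h(s))\bigr)\,ds.
\end{equation}
Thus $T$ preserves differences almost exactly where the law of $h(X)$ is
concentrated, and flattens them far from that law.  The map $T$ is continuous
and odd, and $Th$ is centered for $\pi$.

The function $m_h$ is $(1/\tau)$-Lipschitz, and $\int_\R(1-m_h)=\tau$.  Also
$m_h(s)+m_h(s')\geq\min\{1,|s-s'|/\tau\}$.  Hence
\begin{equation}\label{eq:window}
 \operatorname{diam}\{s:m_h(s)<4\eta\}\leq8\eta\tau,
\end{equation}
and it follows that
\begin{equation}\label{eq:osc}
 \max Th-\min Th\leq\tau+32\eta^2\tau\leq2\tau.
\end{equation}

\subsection{Repairing one agent}

Write $|\beta|$ for the mass of a nonnegative vector.  The next lemma compares
the error on $Th$ with the error on $h$ after a repair in which switching has
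price $\lambda$.

\begin{lemma}[Priced repair]\label{lem:repair}
Let $z$ be a law with $\TV(z,\pi)\leq\eta/4$, and put
$\lambda=\eta^2\tau/(32L)$.  For every $i\in\Omega$ and $h\in\R^\Omega$ there is a
vector $\beta$ with $0\leq\beta\leq2z$ and $|\beta|\leq1$ such that
$y=(1-|\beta|)\delta_i+\beta$ satisfies
\[
 \ip{y-z}h+\lambda|\beta|\leq\ip{\delta_i-z}{Th}+\lambda/k.
\]
\end{lemma}

\begin{proof}
Write $u=h(i)$, $F(s)=z\{h\leq s\}$, and $\rho=\Gamma\circ m_h$.  By
\eqref{eq:T},
\[
 \ip{\delta_i-z}{h-Th}=\int_{-\infty}^u\rho F-\int_u^\infty\rho(1-F).
\]
Take the half of the mass of $z$ on which $h$ is smallest, double it, and
restrict the result to $\{h\leq u-\lambda\}$.  Call this vector $\beta$.  Then
\[
 \ip yh+\lambda|\beta|=u-\int_{-\infty}^{u-\lambda}\min\{1,2F\}.
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
 \int_{u-\lambda}^u\rho F\leq
 \underbrace{\int_{-\infty}^{u-\lambda}\bigl(\min\{1,2F\}-\rho F\bigr)}_{I_-}
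 +\underbrace{\int_u^\infty\rho(1-F)}_{I_+}+\frac\lambda k.
\end{equation}
Both integrands on the right are nonnegative.  Put $w=\tau/K$, so that
$w=32\lambda/\eta$ and $w/\tau\leq\eta/4$.  On $[u-w,u+w]$, the function $\rho$ is
within a factor $e$ of $\rho(u)$.  The left side of \eqref{eq:goal} is thus at
most $\lambda\min\{1,e\rho(u)\}$.

If $m_h(u)\leq\eta$, this is at most $\lambda e^{1-L}\leq\lambda/k$.  Otherwise
the $z$-mean of $\min\{1,|u-h|/\tau\}$ exceeds $3\eta/4$, so
$z\{|h-u|>w\}\geq\eta/2$.  Two cases remain.

If $z\{h>u+w\}\geq\eta/4$, integration over $[u,u+w]$ gives
\[
 I_+\geq w\cdot\frac\eta4\cdot\frac{\rho(u)}e
 =\frac{8\lambda\rho(u)}e\geq e\lambda\rho(u).
\]

If $z\{h<u-w\}\geq\eta/4$, let $s_0=\min\{s:F(s)\geq\eta/4\}$.  The interval
$[s_0,s_0+w/2]$ lies below $u-\lambda$.  Consider a point $s$ in it.  When
$F(s)\leq3/4$, the integrand of $I_-$ is at least
$\min\{F(s),1-F(s)\}\geq\eta/4$.  When $F(s)>3/4$, we have
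$\pi\{s_0\leq h\leq s\}\geq3/4-\eta/2$, and hence
$m_h(s)\leq1/4+\eta/2+\eta/8\leq1/2$.  Then $\rho(s)\leq1/2$, and the integrand
is at least $1/2$.  Therefore $I_-\geq w\eta/8=4\lambda$.
\end{proof}

\subsection{Iterating the surrogate}

Split $1-\Gamma(m_h)=(1-m_h)+\Delta(m_h)$ in \eqref{eq:T}.  This gives $T=P+Q$,
where
\[
 Ph(i)=\E\,\psi\bigl(h(i)-h(X)\bigr),\qquad
 Qh(i)=\E\int_{h(X)}^{h(i)}\Delta(m_h(s))\,ds,
\]
and $\psi(v)=\int_0^v(1-|s|/\tau)_+\,ds$.  The function $\psi$ is odd,
nondecreasing, and $1$-Lipschitz.  Both $Ph$ and $Qh$ are centered.

From now on $\pi$ is a profile.  The maps $T,P,Q$ act row by row, with reference
law $\pi_a$ in row $a$ and a common scale $\tau$.  Bounding $P$ through
symmetrization would lose a constant factor.  The following comparison loses
nothing.

\begin{lemma}[Lossless comparison]\label{lem:lossless}
If $\F$ is compact and centered for $\pi$, then $W_\pi(P\F)\leq W_\pi(\F)$.
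\end{lemma}

\begin{proof}
Replace one row at a time, conditioning on the other draws.  For a continuous
function $r$ on $\F$ and $X\sim\pi_a$, we must show that
\[
 \E\max_h\bigl(r(h)+Ph_a(X)\bigr)\leq\E\,\Phi(X),\qquad\text{where }
 \Phi(i)=\max_h\bigl(r(h)+h_a(i)\bigr).
\]
For each option, fix a maximizer on the left.  Let $X'$ be an independent copy of
$X$, and let $h,h'$ be the maximizers at $X,X'$.  Put
\[
 A=h_a(X)-h_a(X'),\qquad B=h'_a(X)-h'_a(X').
\]
Exchanging $X$ and $X'$ turns $A$ into $-B$.  Since $\psi$ is odd, nondecreasing,
and $1$-Lipschitz, the left side equals
\[
 \E r(h)+\E\psi(A)=\E r(h)+\tfrac12\E\bigl[\psi(A)-\psi(B)\bigr]
 \leq\E r(h)+\tfrac12\E(A-B)_+.
\]
Now match the two tests with the two points in the better of the two ways:
\[
 \Phi(X)+\Phi(X')\geq r(h)+r(h')+h_a(X')+h'_a(X)+(A-B)_+.
\]
The test $h$ is centered and independent of $X'$, so $\E h_a(X')=0$.  Likewise
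$\E h'_a(X)=0$.  Taking expectations finishes the proof.
\end{proof}

Let $\F_0(\pi)$ be the dual unit ball of the seminorm, with each row of each test
shifted to be centered for $\pi$.  Then
$\norm{x-z}=\max_{h\in\F_0(\pi)}\ip{x-z}h$ for all profiles $x,z$.  Let $T_j$ be
the surrogate with reference $\pi$ and scale $\tau_j=2^{-j}S$, and define
\[
 \F_{j+1}(\pi)=\conv\bigl(T_j\F_j(\pi)\bigr)\qquad(0\leq j<L).
\]
These classes are compact, convex, symmetric, and centered.  They are also
\emph{local}: by induction, the restriction of $\F_j(\pi)$ to a set of agents
depends only on the reference laws of those agents.

\begin{lemma}[Iterated classes]\label{lem:depth}
For every $0\leq j\leq L$, profile $\pi$, and assignment $x$,
\[
 W_\pi(\F_j(\pi))\leq e\,\sigma(\pi),\qquad
 R(\F_j(\pi),x)\leq2\rad(x-\pi)+7L\sigma(\pi).
\]
\end{lemma}

\begin{proof}
Let $\F$ be compact, symmetric, and centered, and write $W=W_\pi(\F)$.  In one
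row, $|m_h-m_{h'}|\leq\E|h(X)-h'(X)|/\tau$.  By \eqref{eq:window}, the difference
$\Delta(m_h)-\Delta(m_{h'})$ vanishes outside a set of length $16\eta\tau$.
Changing first the limits and then the integrand in the definition of $Q$ gives
\[
 |Qh(i)-Qh'(i)|\leq4\eta|h(i)-h'(i)|+20\eta\,\E|h(X)-h'(X)|.
\]
Apply Lemma~\ref{lem:contraction} with $f_a(h,Z_a)=40\eta\,h_a(Z_a)$, where $Z_a$
is $x_a$ or a draw from $\pi_a$, each with probability $1/2$.  Separating the two
kinds of agents and using \eqref{eq:sym}, we obtain
\begin{equation}\label{eq:Q}
 R(Q\F,x)\leq40\eta\bigl(R(\F,x)+2W\bigr).
\end{equation}
Averaging over $x\sim\pi$ and using \eqref{eq:sym} again gives
$W_\pi(Q\F)\leq320\eta W=W/L$.  With Lemma~\ref{lem:lossless},
\[
 W_\pi(T\F)\leq(1+1/L)W.
\]
Convex hulls change neither $W_\pi$ nor $R$, and
$W_\pi(\F_0(\pi))=\sigma(\pi)$.  The first claim follows.

For the second, Jensen's inequality and Lemma~\ref{lem:contraction} give, with
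$X\sim\pi$,
\[
 R(P\F,x)\leq\E\max_h\sum_a\xi_a\bigl(h_a(x_a)-h_a(X_a)\bigr)\leq R(\F,x)+2W.
\]
Adding \eqref{eq:Q} yields $R(T\F,x)\leq(1+\frac1{8L})(R(\F,x)+2W)$.  Start from
$R(\F_0(\pi),x)=\rad(x-\pi)$.  After at most $L$ steps, the bound is
$e^{1/8}(\rad(x-\pi)+2eL\sigma(\pi))$.
\end{proof}

\section{Deterministic pathwise rounding}

Fix an $S$-admissible input.  A \emph{level-$j$ state} for a round with profile
$z$ is a pair $(x,\pi)$, where $x$ is an allowed assignment and $\pi$ is a
profile, such that:
\begin{enumerate}
\item[(S1)] $\pi$ is assembled row by row from at most $L-j+1$ input profiles,
and $\TV(\pi_a,z_a)\leq(L-j)\eta/(4L)$ for all $a$;
\item[(S2)] $\rad(x-\pi)\leq28(L-j+1)LS$;
\item[(S3)] $\max_{h\in\F_j(\pi)}\ip{x-z}h\leq4000(L-j+1)L^2S$.
\end{enumerate}
Every round has a level-$L$ state.  To see this, take $\pi=z$ and $x\sim z$.  The
left sides of (S2) and (S3) are nonnegative, with means at most $2S$ and $eS$.
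Markov's inequality supplies a suitable outcome.

\begin{lemma}[One level of repair]\label{lem:step}
Let $0\leq j<L$, and let $(x,\pi)$ be a level-$(j+1)$ state for round $s$.  If
$t\geq s$ and $\sum_ad_a(s,t)\leq2^j$, then round $t$ has a level-$j$ state
$(x',\pi')$ in which $x'$ differs from $x$ on $O(L^62^j)$ agents.
\end{lemma}

\begin{proof}
Write $z=z_s$, $z'=z_t$, and $\lambda=\eta^2\tau_j/(32L)$.  Let
\[
 J=\{a:d_a(s,t)>\eta/(4L)\},\qquad\text{so that }|J|\leq1280L^22^j.
\]
Set $\pi'_a=z'_a$ for $a\in J$, and $\pi'_a=\pi_a$ otherwise.  This gives (S1).  By
Lemma~\ref{lem:sampling}(a), $\sigma(\pi')\leq(L+1)S$.

\emph{Fractional repair.}
Consider the profiles $y$ with $y_a=z'_a$ for $a\in J$ and
\[
 y_a=(1-|\beta_a|)\delta_{x_a}+\beta_a,\qquad
 0\leq\beta_a\leq2z'_a,\quad|\beta_a|\leq1\qquad(a\notin J).
\]
They use only allowed options, because the allowed sets outside $J$ are
unchanged.  Fix $h\in\F_j(\pi')$.  By locality, some $h^*\in\F_j(\pi)$ agrees with
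$h$ outside $J$.  Let $g=T_jh^*\in\F_{j+1}(\pi)$.  Applying
Lemma~\ref{lem:repair} to each $a\notin J$ gives a choice of $\beta$ with
\begin{align*}
 \ip{y-z'}h+\lambda\sum_{a\notin J}|\beta_a|
 &\leq\sum_{a\notin J}\ip{\delta_{x_a}-z'_a}{g_a}+\lambda\\
 &\leq\ip{x-z}g+2\tau_j\bigl(2^j+|J|\bigr)+\lambda\\
 &\leq4000(L-j)L^2S+2600L^2S.
\end{align*}
The second line uses \eqref{eq:osc}, and the third uses (S3).  The left side is
affine in $\beta$ and in $h$, and both range over compact convex sets.  By the
minimax theorem, a single $\beta$ satisfies
\begin{equation}\label{eq:fractional}
 \max_{h\in\F_j(\pi')}\ip{y-z'}h+\lambda\sum_{a\notin J}|\beta_a|
 \leq4000(L-j)L^2S+2600L^2S.
\end{equation}
The maximum is nonnegative, and $\lambda=\Theta(2^{-j}S/L^3)$.  Hence
$\sum_{a\notin J}|\beta_a|=O(L^62^j)$.

\emph{Integral repair.}
Draw $x'\sim y$.  Call $a$ \emph{redrawn} if $a\in J$ or if its draw comes from
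$\beta_a$.  Let $N_1$ be the number of redrawn agents.  Then
$\E N_1=O(L^62^j)$.

Let $N_2$ be the value of $\rad$ on the redrawn rows of $x'-\pi'$.  The other rows
equal those of $x-\pi$, so $\rad(x'-\pi')\leq\rad(x-\pi)+N_2$.  Write each redrawn
row as $(\delta_{x'_a}-z'_a)+(z'_a-\pi'_a)$.  Parts (b) and (c) of
Lemma~\ref{lem:sampling} give
\[
 \E N_2\leq8\sigma(z')+4\sigma(\pi')\leq7LS.
\]
In particular, $\E\rad(x'-\pi')\leq30L^2S$.

Finally, let $N_3=\max_{h\in\F_j(\pi')}\ip{x'-y}h$.  By \eqref{eq:sym} and
Lemma~\ref{lem:depth},
\[
 \E N_3\leq2\bigl(60L^2S+7L(L+1)S\bigr)\leq140L^2S.
\]
The three variables are nonnegative.  Some outcome therefore makes each of them
at most four times its mean.  For that outcome, $N_1$ bounds the switches, $N_2$
gives (S2), and $N_3$ with \eqref{eq:fractional} gives (S3).
\end{proof}

Randomness serves here only to prove existence.  The rule takes the first
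suitable $x'$ in a fixed order of $\Omega^k$.

\section{Composition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M_t$ be the input movement up to round $t$.  For $0\leq j\leq L$, the
level-$j$ nodes are the intervals $[q2^{j-1},(q+1)2^{j-1})$ with
$q=0,1,\ldots$.  Under inclusion they form binary trees, with roots at level $L$.
A node is \emph{visited} if it contains some $M_t$, and its round is the first
such $t$.

Give each visited root a level-$L$ state for its round.  For any other visited
node, apply Lemma~\ref{lem:step} to the state of its parent.  The hypothesis
holds because the parent of a level-$j$ node has length $2^j$.  In round $t$,
output the assignment of the leaf containing $M_t$.  This rule is deterministic
and causal.

Let $s$ be the round of that leaf.  Then $\sum_ad_a(s,t)<1/2$, so the allowed sets
in rounds $s$ and $t$ agree.  By (S3) at level zero and
Lemma~\ref{lem:sampling}(d),
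\[
 \norm{x_t-z_t}\leq\norm{x_t-z_s}+\norm{z_s-z_t}=O(L^3S).
\]

Within one tree, the output passes through the visited leaves from left to
right.  The tree paths between consecutive leaves use each edge at most twice.
Level $j$ has at most $1+M/2^{j-1}$ visited nodes.  For $j<L$, charge $k$ switches
to the edge above the first of them and $O(L^62^j)$ to each other edge.  The total
is $O(Lk+L^7M)$.  There are at most $M/2^{L-1}$ changes of tree, and they add at
most $M$ switches.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:routing}]
Run the positive-body chaser on the constraints
\[
 \sum_{i\in A_{t,a}}u_{a,i}\geq1\quad(a\in[k]),\qquad
 \sum_{a,i}w_\ell(a,i)u_{a,i}\leq c_\ell\quad(\ell\in[n]).
\]
An optimal sequence of assignments gives a feasible path of length $k+2\OPT$.
Let $z_{t,a}$ be the restriction of $u_{t,a}$ to $A_{t,a}$, scaled down to mass
one.  The fractional loads are at most $(1+\epsilon)c_\ell$.  If
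$A_{t,a}=A_{t-1,a}$, then $d_a(t-1,t)\leq\norm{u_{t,a}-u_{t-1,a}}_1$.  Hence
\[
 M\leq U+O\bigl(\epsilon^{-1}\log(2d/\epsilon)\bigr)(\OPT+k).
\]
Apply Theorem~\ref{thm:main} with
\[
 \norm v=\max_\ell\frac{\bigl|\sum_{a,i}w_\ell(a,i)v_{a,i}\bigr|}
 {\sqrt{c_\ell\log(2n)}+\log(2n)}.
\]
Under independent rounding, the load of link $\ell$ has variance at most
$2c_\ell$.  By Bernstein's inequality and a union bound, $S$ can be taken to be
an absolute constant.
\end{proof}

\section{Interchangeable replicas}

This section proves Theorem~\ref{thm:pool}.  We regard the seminorm and the tests
as defined on $\R^\Omega$, with the same test in every row.  Write $z=kp$ for the
fractional counts and $\bar x=\sum_a\delta_{x_a}$ for the integral counts.

\subsection{The upper bound}

Any replica can now compensate for any other, so a simpler surrogate suffices.
Put
\[
 b=\lfloor H^{1/12}\rfloor,\qquad q=\lceil\log_bk\rceil,\qquad D=bq.
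\]
Divide the movement axis into root intervals of length $k/2$.  Fix a visited root,
and let $\pi$ be the common law in its first round.  Every law in that root is
within total variation $1/2$ of $\pi$.  Let $\F_0$ be the dual ball centered for
$\pi$, and set
\[
 \F_{j+1}=\conv\bigl\{\min\{h,c\}-\min\{0,c\}:h\in\F_j,\ c\in\R\bigr\}.
\]
These classes are compact and convex.  They contain zero and increase with $j$.

\paragraph{Complexity of the classes.}
For every assignment $x$ and every $j\leq D$,
\begin{equation}\label{eq:pooldepth}
 R(\F_j,x)\leq O\bigl(D\sqrt{\log k}\bigr)\,R(\F_0,x).
\end{equation}
Indeed, let $r=\max_{h\in\F_0}(\sum_ah(x_a)^2)^{1/2}$, so that
$r\leq\sqrt3R(\F_0,x)$.  Truncation and convex hulls do not increase this radius.
On the points $x_a$, it suffices to take $c\in[-r,r]$.  Restricting $c$ to a grid
of $2k+1$ points changes each signed sum by at most $r$.  For a fixed $c$, the
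maximum over $h$ has mean at most $R(\F_j,x)$ by Lemma~\ref{lem:contraction}, and
it is $O(r)$-subgaussian.  Thus $R(\F_{j+1},x)\leq R(\F_j,x)+O(r\sqrt{\log k})$,
which proves \eqref{eq:pooldepth}.

\paragraph{One step.}
Suppose that $z$ changes to $z'$, with $\mu=\frac12\norm{z-z'}_1$.  If $\mu=0$,
keep $x$.  Otherwise, for $\theta\in[0,1]^k$ with $\sum_a\theta_a=\mu$, put
\[
 y=\sum_a(1-\theta_a)\delta_{x_a}+(z'-z)_+,\qquad\text{so that}\quad
 y-z'=\sum_a(1-\theta_a)\delta_{x_a}-\min\{z,z'\}.
\]
Given $h$, let $\theta$ remove the mass on which $h(x_a)$ is largest.  Let $c$ be
the cutoff value and $g=\min\{h,c\}$.  Then $g=h$ on the retained mass, $g=c$ on
the removed mass, and $g\leq h$ everywhere.  Hence
\[
 \ip{y-z'}h\leq\ip{y-z'}g
 =\ip{\bar x-z}g-\mu c+\ip{(z-z')_+}g\leq\ip{\bar x-z}g.
\]
By minimax, a single $\theta$ satisfies
$\max_{h\in\F_j}\ip{y-z'}h\leq\max_{g\in\F_{j+1}}\ip{\bar x-z}g$.

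Independently for each $a$, redraw replica $a$ with probability $\theta_a$ from
the law $\nu=(z'-z)_+/\mu$.  The new counts have mean $y$, and the number $N$ of
redrawn replicas has mean $\mu$.  Their expected contribution to $R(\F_0,x')$ is
at most $\E f(N)$, where
\[
 f(n)=\E\Bigl\lVert\sum_{i\leq n}\xi_i(\delta_{Y_i}-\pi)\Bigr\rVert,\qquad
 Y_i\sim\nu\text{ independent}.
\]
The function $f$ is nondecreasing and subadditive.  Since $\mu\nu\leq z'$, a
sample of size $k$ from $z'/k$ can be generated so that
$N'\sim\operatorname{Bin}(k,\mu/k)$ of its points are draws from $\nu$.
Lemma~\ref{lem:sampling}(c) therefore gives $\E f(N')\leq2S+8S$.  Let
$n_0=\max\{1,\lfloor\mu\rfloor\}$.  Then
\[
 \Pr(N'\geq n_0)\geq\tfrac12\min\{1,\mu\},\qquad
 \E\lceil N/n_0\rceil\leq3\min\{1,\mu\}.
\]
For $\mu\geq1$, the first inequality is the usual bound on a binomial median.  For
$\mu<1$, it follows from $1-e^{-\mu}\geq\mu/2$.  Thus $\E f(N)\leq60S$.

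As in Lemma~\ref{lem:step}, choose an outcome in which the number of redraws,
their contribution to $R(\F_0,x')$, and the rounding error on $\F_j$ are each at
most four times their means.  The step makes at most $4\mu$ switches and
increases $R(\F_0,\cdot)$ by $O(S)$.

Start from a sample of $\pi$ with $R(\F_0,x)=O(S)$ and error
$O(D\sqrt{\log k}\,S)$ on $\F_D$.  Such a sample exists by \eqref{eq:sym},
\eqref{eq:pooldepth}, and Markov's inequality.  Along any chain of at most $D$
steps, $R(\F_0,\cdot)=O(DS)$.  Each step lowers the class index by one and adds
error $O(D^2\sqrt{\log k}\,S)$.  Every assignment on the chain therefore has
seminorm error $O(D^3\sqrt{\log k}\,S)$.

\paragraph{The schedule.}
Subdivide each root into a $b$-ary tree of depth $q$.  The leaves have length at
most $1/2$.  The first visited child of a node inherits its assignment.  Every
later visited child is obtained by one step from its previous visited sibling.
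Output the assignment of the current leaf.  All chains have at most $D$ steps.
With Lemma~\ref{lem:sampling}(d), the error is $O(b^3\log^{7/2}k)\,S$, which is at
most $HS$ for large $k$.

The steps form a tree of assignments, which the output visits in depth-first
order.  Each step is therefore paid for at most twice.  The steps at one level
span disjoint time intervals, so their values of $\mu$ sum to at most $M$.  Changes
of root add at most $2M$ switches.  Hence $\SW\leq(8q+2)M$, and
$\kappa_k(H)=O(\log k/\log H)$.

\subsection{The lower bound}

Now put $b=\lfloor H^3\rfloor$, $q=\lfloor\log_bk\rfloor\geq1$, and $n=b^q\leq k$.
The input will place mass $1/2$ on $n$ options, one at a time.  The name of each
option records the earlier answers.  This lets a fixed seminorm penalize those
answers at each of $q$ time scales.

\paragraph{The seminorm.}
For each $B=b^j$, fix a four-wise independent family $\mathcal U_B$ of at most
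$(2B)^4$ vectors in $\{\pm1\}^B$.  The convex set
$\{\E_u[s(u)u]:|s|\leq1\}$ has support function
$\E_u|\ip uv|\geq\norm v_2/\sqrt3$.  For every $\chi\in\{\pm1\}^B$, we can therefore
fix $s_\chi:\mathcal U_B\to[-1,1]$ with
\begin{equation}\label{eq:frame}
 \E_u\bigl[s_\chi(u)u\bigr]=\chi/\sqrt{3B}.
\end{equation}

A \emph{history} is a sequence $\omega=(\chi^1,\ldots,\chi^n)$ with
$\chi^t\in\{\pm1\}^t$.  Put $i_t(\omega)=(\chi^1,\ldots,\chi^{t-1})$ for
$1\leq t\leq n$.  The options are all these prefixes, together with an idle option.

Call an interval in $[n]$ \emph{aligned} if its length is a power of $b$ that
divides its last element.  For every history $\omega$, aligned interval $J$ of
length $bB$ with $B\geq1$, and $u\in\mathcal U_B$, define a test as follows.  Split
$J$ into $b$ aligned intervals $I$ of length $B$, and let $\chi_I$ be the
restriction of $\chi^{\max I}$ to $I$.  On the options $(i_t(\omega))_{t\in I}$, the
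test equals
\[
 s_{\chi_I}(u)\,u/\sqrt{bB}.
\]
It vanishes elsewhere.  Let $\norm v$ be the maximum of $|\ip vh|$ over these
tests.

\paragraph{The input.}
In round $t\leq n$, put mass $1/2$ on each of $i_1,\ldots,i_t$ and the remaining
mass on the idle option.  Let $v_t=\bar x_t-z_t$ be the error of the answer.  Since
counts are integral, $|v_t(i_r)|\geq1/2$ for $r\leq t$.  Let $\chi^t$ list the signs
of these errors.  This determines $i_{t+1}$, and eventually a history $\omega^*$.

\paragraph{Admissibility.}
Restrict a test with history $\omega$ to the options of $\omega^*$.  Let $r$ be the
last index with $i_r(\omega)=i_r(\omega^*)$.  The restriction vanishes after
position $r$.  On intervals $I$ that end before $r$, its coefficients are
determined by $\omega^*$.  At most one coefficient is undetermined, namely that of
the interval containing $r$, and it lies in $[-1,1]$.

Each restriction is therefore a convex combination of two vectors determined by
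$(r,J,u)$.  There are $k^{O(1)}$ such vectors, each of Euclidean norm at most one.
Under independent rounding, the error on each has variance at most $1/2$.
Bernstein's inequality shows that the input is $S$-admissible for
$S=C_0\log k$, where $C_0$ is absolute.

\paragraph{Forced movement.}
Suppose that the rule has error at most $HS$.  For large $k$, we have
$b\geq48(HS)^2$.  Fix an aligned interval $J$ of length $bB$, and average its tests
for $\omega^*$ over $u$.  By \eqref{eq:frame},
\[
 \sum_{I}\ip{\chi_I}{v_{\max J}}\leq HS\cdot B\sqrt{3b}\leq\frac{bB}4,
 \qquad\text{whereas}\qquad
 \sum_{I}\ip{\chi_I}{v_{\max I}}\geq\frac{bB}2.
\]
Here each inner product is taken over the options indexed by $I$.  Their
fractional masses do not change between rounds $\max I$ and $\max J$.  Their
integral counts therefore move by at least $bB/4$ in total during these windows.

Summing over $J$ gives $\ell_1$ movement at least $n/4$ at each of the $q$ scales.
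For a fixed option, the windows at different scales are disjoint.  A switch changes
the counts by at most two, so the rule makes at least $qn/8$ switches.

Now return all fractional mass to the idle option and repeat the construction.
Each phase has input movement at most $n$.  Repetition makes any additive term
negligible, so $\kappa_k(H)\geq q/8=\Omega(\log k/\log H)$.  This completes the
proof of Theorem~\ref{thm:pool}.\qed

\section{Relation to online rounding and open directions}

The starting point of this work is the pathwise rounding theorem
of~\cite{DAmbrosio}.  For its coordinatewise guarantee, that theorem has better
constants and an explicit repair rule.  Theorem~\ref{thm:main} addresses arbitrary
linear measurements and agents with different options.  Rounding with small
recourse for particular covering and packing problems is developed
in~\cite{BBLS,FKLS}.

Two other lines of work concern adaptive inputs directly.  Bhattacharya,
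Saranurak, and Sukprasert use randomized proactive resampling to maintain job
assignments under machine deletions~\cite{BSS}.  Gupta, Gurunathan, Krishnaswamy,
Kumar, and Singla maintain discrepancy $O(\sqrt n)$ for vectors in $[-1,1]^n$, with
amortized recourse $O(n\log T)$ over $T$ updates.  For edge orientation they obtain
polylogarithmic discrepancy and recourse~\cite{GGKKS}.  Their benchmark can be much
smaller than the error of independent rounding.  Our theorem uses the weaker
benchmark, but applies to every seminorm and charges a small change of
distribution only for its size.

Several ingredients have earlier sources.  The schedule follows the logarithmic
method of Bentley and Saxe~\cite{BS}.  Giving up one layer of robustness per batch
of updates resembles expander pruning~\cite{NSW}.  The classes $\F_j$ resemble deep
networks with $\ell_1$-bounded weights, for which Golowich, Rakhlin, and Shamir
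showed how to avoid an exponential loss in the depth~\cite{GRS}.  Recording past
answers in the next input point is familiar from lower bounds for adversarial
sampling~\cite{ABDMNY}.

For general agents and polylogarithmic error, the optimal movement factor lies
between $\Omega(\log k/\log\log k)$ and $O(\log^7k)$.  We leave its exact order
open.  We also do not know whether the error can be bounded by a polylogarithmic
multiple of the current value $\sigma(z_t)$, whether switching costs can be taken
from a general metric, or whether the rule can run in polynomial time for an
explicit list of linear measurements.

\end{document}
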